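# Imprecise Continuous-Time Markov Chains: A Square-Root Threshold for Black-Box Bounds on the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-independent error bound of Erreygers and De Bock for an ergodic imprecise continuous-time Markov chain is governed by the mixing time $\tau$ of its discretisation. We determine how tightly $\tau$ can be bounded by a method that accesses the lower transition rate operator $\underline Q$ only through evaluations, for step sizes $\delta$ with $\delta\|\underline Q\|\le1$. For a large number $N$ of states, a factor $\alpha(N)$ can be guaranteed with a number of evaluations polynomial in $N$ and $\tau$ if and only if $\alpha(N)=\Omega(\sqrt N)$. The lower bound covers randomised methods, and the matching method is deterministic. A constant factor requires exponentially many evaluations, even on a chain that mixes in one step.

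## 1. Introduction

Lower expectations for an imprecise continuous-time Markov chain solve a non-linear differential equation (Škulj, 2015; Krak et al., 2017), which is usually discretised with small time steps. Erreygers and De Bock (2017) proved that, for an ergodic chain, the resulting error has a bound that does not depend on the time horizon. They used this to approximate limit values with a guaranteed error.

To apply their bound, one must bound the weak coefficient of ergodicity of Škulj and Hable (2013) away from one. For this they offer a maximum over all events, which has two drawbacks. Its cost is exponential in the number $N$ of states. Moreover, as the counterexample in their corrected preprint shows, it can equal one for an ergodic chain. Ergodicity itself is easy to check (De Bock, 2017), so one might hope that its speed is too. Later computational work has addressed other questions, such as finite horizons (Škulj, 2020) and stationary distributions (Sangalli et al., 2026). We know of no lower bound for this problem, and of no polynomial method with a guaranteed approximation factor.

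We determine how far this step can be improved by methods that only evaluate the lower transition rate operator. The best constant in the error bound equals the mixing time $\tau$ up to a factor two. Our first main result is a chain with $\tau=1$ for which polynomially many evaluations cannot guarantee an upper bound of smaller order than $\sqrt N$. Our second main result is a method that loses only a factor of order $\sqrt N$, at a cost polynomial in $N$ and $\tau$. It applies to every ergodic chain with $N$ large, provided that the step size is at most half the largest admissible one. For a precise chain, $N$ evaluations reveal the rate matrix, so the loss is due to imprecision alone.

Square-root barriers are known for value queries to submodular functions (Goemans et al., 2009; Svitkina and Fleischer, 2011). From that work we borrow two ideas: hiding a set from the queries, and minimising a function minus a multiple of the cardinality. What is new here is the treatment of the dynamics, and in particular of slow mixing caused by a set of states that changes with time. Estimating the mixing time of a precise chain from a sample path (Wolfer and Kontorovich, 2019) is a different, statistical problem.

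All proofs are in the Appendix. We write EDB for Erreygers and De Bock (2017) and follow the numbering of their corrected preprint.

## 2. Mathematical preliminaries

### 2.1 Functions and norms

Let $\mathcal X$ be a state space with $N\ge2$ elements. For $f\colon\mathcal X\to\mathbb R$, let $\|f\|:=\max|f|$ and $\|f\|_v:=\max f-\min f$. The indicator of $A\subseteq\mathcal X$ is $\mathbb I_A$, and $\mathcal C$ is the cube $\{f:0\le f\le1\}$.

### 2.2 Operators

An *upper expectation* is a subadditive, non-negatively homogeneous functional $\overline E$ with $\overline E(f)\le\max f$. An *upper transition operator* $\overline T$ is an operator for which every $[\overline T\,\cdot\,](x)$ is an upper expectation. It is monotone and non-expansive, commutes with adding constants, and satisfies $\min f\le\overline Tf\le\max f$. Its conjugate is $\underline Tf:=-\overline T(-f)$. The two have the same *coefficient of ergodicity*
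$$\rho(\overline T):=\max\{\|\overline Tf\|_v:f\in\mathcal C\}.$$
This coefficient is submultiplicative, and $\|\overline Tf\|_v\le\rho(\overline T)\|f\|_v$.

A *lower transition rate operator* $\underline Q$ is superadditive and non-negatively homogeneous, vanishes on constants, and has $[\underline Q\mathbb I_x](y)\ge0$ for $x\ne y$. Its conjugate is $\overline Qf:=-\underline Q(-f)$. By EDB (Propositions 3 and 4), its operator norm is $\|\underline Q\|=2\max_x|[\underline Q\mathbb I_x](x)|$, and $I+\delta\overline Q$ is an upper transition operator if $0\le\delta\|\underline Q\|\le2$. The continuous-time chain is described by
$$\underline T_t:=\lim_{n\to\infty}\bigl(I+\tfrac tn\underline Q\bigr)^n,$$
which solves $\frac{d}{dt}\underline T_tf=\underline Q\,\underline T_tf$. We call $\underline Q$ *ergodic* if $\underline T_tf$ tends to a constant function for every $f$.

## 3. Ergodicity and the mixing time

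Throughout, we assume that $0<\delta\|\underline Q\|\le1$, and we write
$$\Phi:=I+\delta\overline Q,\qquad \rho_m:=\rho(\Phi^m).$$
By EDB (Theorem 8), $\underline Q$ is ergodic if and only if $\rho_m<1$ for some $m$. For such an $m$, their Proposition 9 gives
$$\|\underline T_{n\delta}f-(I+\delta\underline Q)^nf\|\le\frac{m}{1-\rho_m}\cdot\frac{\delta^2\|\underline Q\|^2\|f\|_v}{2}\qquad\text{for all }n\text{ and }f.\tag{1}$$
Define the *mixing times* of the discretisation and of the chain by
$$\tau:=\min\{m:\rho_m\le\tfrac12\},\qquad t_{\rm mix}:=\min\{t:\rho(\underline T_t)\le\tfrac12\}.$$

**Proposition 1.** *If $\underline Q$ is ergodic and $0<\delta\|\underline Q\|\le1$, then*
$$\frac\tau2\le\inf_m\frac m{1-\rho_m}\le2\tau\qquad\text{and}\qquad\frac{t_{\rm mix}}{102}\le\delta\tau\le204\,t_{\rm mix}.$$

The second comparison follows from known estimates for non-expansive maps. It shows that a bound on $\tau$ for one step size makes (1) explicit for all smaller step sizes.

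**Example 1.** The upper bound of EDB (Theorem 10) is
$$\rho(\underline T)\le\max_{A,x,y}\bigl([\overline T\mathbb I_A](x)-[\underline T\mathbb I_A](y)\bigr).$$
One instance of their counterexample has two states and $\overline Qf=\max f-f$. For $\delta=1/2$ we find $\rho_m=2^{-m}$ and $\tau=1$, whereas this upper bound on $\rho_m$ equals one for every $m$.

We now specify the methods that we allow.

**Definition 2.** An *$\alpha$-estimator* is a possibly randomised algorithm that is given $N$ and $\delta$, and that may evaluate $\underline Qf$ exactly at adaptively chosen functions $f$. For every ergodic $\underline Q$ with $0<\delta\|\underline Q\|\le1$, it must return a number $\hat\tau$ such that $\tau\le\hat\tau\le\alpha\tau$ with probability at least $2/3$. Its *cost* on $\underline Q$ is the largest number of evaluations that it can make on that input.

The cost may depend on $\tau$, just as the cost of iterating $\Phi$ towards its limit does.

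**Theorem 3.** *Let $\alpha\colon\mathbb N\to[1,\infty)$. There is an algorithm with cost polynomial in $N$ and $\tau$ that is an $\alpha(N)$-estimator for all sufficiently large $N$ if and only if*
$$\liminf_{N\to\infty}\frac{\alpha(N)}{\sqrt N}>0.$$
*In that case, the algorithm can be chosen to be deterministic.*

By Proposition 1, the same threshold applies to $t_{\rm mix}$ and to the best constant in (1).

## 4. A fast chain that cannot be told apart from slow ones

Fix an integer $r\ge2$. Let $\mathcal F$ be a family of at least $r$ non-empty proper subsets of $\mathcal X$ such that
$$|S\cap S'|\le|S'|/r\qquad\text{for all distinct }S,S'\in\mathcal F.\tag{2}$$
Let $a_S(f)$ be the average of $f$ over $S$, and define the upper expectation
$$\overline E(f):=\max\Bigl\{\frac1r\sum_{i=1}^ra_{S_i}(f):S_1,\dots,S_r\in\mathcal F\text{ distinct}\Bigr\}.$$
The fast chain is given by $\overline Q_0f:=\overline E(f)-f$. For each $S\in\mathcal F$, we obtain a slow chain by giving the states of $S$ the extra option of jumping uniformly within $S$:
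$$[\overline Q_Sf](x):=\begin{cases}\max\{\overline E(f),a_S(f)\}-f(x)&\text{if }x\in S,\\ \overline E(f)-f(x)&\text{otherwise.}\end{cases}$$

**Proposition 4.** *Let $2\le r\le\sqrt N/4$ and $\delta=1/2$. The family $\mathcal F$ can be chosen with*
$$|\mathcal F|\ge\max\Bigl\{2^{N/(16r^2)},\ (\sqrt N/2)^{\sqrt N/(2r)}\Bigr\}.$$
*The conjugates $\underline Q_0$ and $\underline Q_S$ are ergodic lower transition rate operators of norm at most two, and:*

1. *$\rho_m=2^{-m}$ for $\underline Q_0$, while $\rho_m\ge(1-1/r)^m$ for every $\underline Q_S$;*
2. *an algorithm that accepts $\underline Q_0$ and rejects every $\underline Q_S$, each with probability at least $2/3$, has cost at least $|\mathcal F|/(3r)$ on $\underline Q_0$.*

**Example 2.** Take $m=7$ and $r=700$. Distinguishing $\rho_7<0.01$ from $\rho_7\ge0.99$ then takes $2^{\Omega(N)}$ evaluations. Hence no estimate of the coefficient with a small additive error can avoid an exponential cost such as that of the bounds of EDB, even if it uses arbitrary functions instead of indicators.

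**Theorem 5.** *Let $1\le\alpha\le\sqrt N/12$ and $\delta=1/2$. There is an ergodic $\underline Q$ on $N$ states, with $\|\underline Q\|\le2$ and $\tau=1$, on which every $\alpha$-estimator has cost at least*
$$\frac1{9\alpha}\max\Bigl\{2^{N/(144\alpha^2)},\ (\sqrt N/2)^{\sqrt N/(6\alpha)}\Bigr\}.$$

## 5. Approximation methods

Both of our methods double a trial horizon $m$ until a list of test functions has become nearly constant. The reason for the square root is roughly as follows. If the chain still mixes slowly, it can linger in some set of $k$ states that is hard to enter from elsewhere. One kind of test shows that this set can be entered with probability of order $k/N$. A second kind shows that it can be entered with probability of order $1/k$. One of these is at least $1/\sqrt N$.

### 5.1 Sets that are hard to enter are small

For $k\in\mathbb N$ and $x\in\mathcal X$, consider the convex function
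$$F_{k,x}(f):=[\Phi^kf](x)-\frac1{100N}\sum_{z\in\mathcal X}f(z).$$
A *$\xi$-minimiser* is an $f\in\mathcal C$ with $F_{k,x}(f)\le\min_{\mathcal C}F_{k,x}+\xi$. A convex, 2-Lipschitz function on $\mathbb R^N$ can be minimised over the cube to precision $\xi$, deterministically, from a number of function values polynomial in $N$ and $\log(1/\xi)$ (Grötschel et al., 1988, Theorem 4.3.13). Each value of $F_{k,x}$ costs $k$ evaluations.

**Lemma 6.** *Let $f$ be a $1/(400N)$-minimiser of $F_{k,x}$, and let $L:=\{f>1/2\}$. Then $[\Phi^kf](x)\le0.02$, and*
$$|S\setminus L|\le200N\,[\Phi^k\mathbb I_S](x)\qquad\text{for all }S\subseteq\mathcal X.$$

### 5.2 Using indicators

> **Algorithm 1** (with an integer parameter $1\le j\le N$).
> Let $R:=N/j$ and $J:=1+\lfloor\log_2R\rfloor$. For $m=1,2,4,\dots$:
> 1. For every $x$, compute a $1/(400N)$-minimiser $f_x$ of $F_{m,x}$.
> 2. If $\|\Phi^mf_x\|_v\le0.01$ for all $x$, and $\|\Phi^{Jm}\mathbb I_A\|_v\le1/(64R)$ for all $A$ with $|A|\le j$, then return $65m\sqrt{RJ}$.

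**Theorem 7.** *Algorithm 1 is an $\alpha$-estimator for $\alpha=910\sqrt{(N/j)\log_2(2N/j)}$. Its cost is at most $N^{O(1)}(eN/j)^j\tau$.*

For $\alpha\ge910$, the least $j$ that achieves the factor $\alpha$ gives a cost of at most $N^{O(1)}\tau\exp\bigl(O(N\log^2\alpha/\alpha^2)\bigr)$. The exponent $N/\alpha^2$ in Theorem 5 is therefore correct up to a factor of order $\log^2\alpha$.

### 5.3 Using hitting probabilities

For fixed $j$, Algorithm 1 loses an extra factor $\sqrt{\log N}$, because a test with a small tolerance needs about $\log N$ blocks of $m$ steps. We recover this loss by testing visits during an equally long window. Define the upper hitting probabilities
$$h_{A,1}:=\mathbb I_A,\qquad h_{A,\ell+1}:=\max\{\mathbb I_A,\Phi h_{A,\ell}\}.$$

> **Algorithm 2** (with a parameter $j\in\mathbb N$).
> Let $J$ be the least power of two with $2^J\ge N^2$, and let $n:=\lceil30\sqrt{N/j}/J\rceil$. For $m=1,2,4,\dots$, with $W:=Jm$:
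> 1. For every $x$, compute $N^{-2}$-minimisers $f_x$ of $F_{m,x}$ and $f'_x$ of $F_{W,x}$.
> 2. Compute $h_{A,\ell}$ for all $A$ with $|A|\le j$ and all $\ell\in\{1,2,4,\dots,W\}$.
> 3. If every function $g$ from steps 1 and 2 satisfies $\|\Phi^mg\|_v\le0.01$ and $\|\Phi^Wg\|_v\le N^{-2}$, then return $70(n+1)W$.

**Theorem 8.** *For every $j$ there is an $N_0$ such that, for $N\ge N_0$, Algorithm 2 is an $\alpha$-estimator for $\alpha=31000\sqrt{N/j}$. Its cost is at most $N^{j+O(1)}\tau\log(2\tau)$.*

The difficulty is that the set in which the chain lingers may change during the window. The proof excludes this one time scale at a time. If the chain often returns to its current state, a supermartingale argument shows that the set hardly changes. If it seldom returns, it visits more distinct states than the tests allow.

## 6. Conclusion

The constant in the time-independent error bound of EDB can be bounded for every ergodic chain with $\delta\|\underline Q\|\le1$, at a cost polynomial in $N$ and $\tau$. A worst-case loss of order $\sqrt N$ is then both sufficient and unavoidable. In this precise sense, guarantees do force conservatism, as EDB suspected they might. Our lower bound does not concern a posteriori error bounds for a single function.

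We have not optimised the constants, and Algorithm 2 improves on Algorithm 1 only for very large $N$. Furthermore, the operators of Section 4 have long descriptions. Whether the factor $\sqrt N$ can be beaten in polynomial time for explicitly given interval rate matrices is left open.

## Appendix A. Proofs for Section 3

We use two published results on a non-expansive map $U\colon\mathcal C\to\mathcal C$. Note that $\mathcal C$ has diameter one.

- If $0<\lambda<1$, $f\in\mathcal C$ and $g=((1-\lambda)I+\lambda U)^nf$, then $\|Ug-g\|\le(\pi n\lambda(1-\lambda))^{-1/2}$ (Baillon and Bruck, 1996; Cominetti et al., 2014).
- If $w'=Uw-w$ and $w(0)=g\in\mathcal C$, then $\|w(n)-U^ng\|\le\sqrt n\,\|Ug-g\|$ (Miyadera and Oharu, 1970).

**Proof of Proposition 1.** Taking $m=\tau$ shows that the infimum is at most $2\tau$. Conversely, let $\rho_m<1$ and $i:=\lceil\ln2/(1-\rho_m)\rceil$. Then $\rho_{im}\le1/2$, so $\tau\le im\le2m/(1-\rho_m)$.

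For the second comparison, rescale time so that $\|\underline Q\|=2$ and $\delta\le1/2$. Let $f\in\mathcal C$. The first result, with $U=I+\overline Q$, gives $\|\overline Q\Phi^nf\|\le(n\delta)^{-1/2}$. Letting the step size tend to zero gives $\|\overline Q\,\overline T_tf\|\le t^{-1/2}$.

Let $g$ be either $\Phi^{50n}f$ or $\overline T_{50n\delta}f$. The second result, with $U=\Phi$, yields
$$\|\overline T_{n\delta}g-\Phi^ng\|\le\sqrt n\,\delta\,(50n\delta)^{-1/2}\le0.1.$$
Consequently,
$$\rho_{51n}\le\rho(\overline T_{n\delta})+0.2\qquad\text{and}\qquad\rho(\overline T_{51n\delta})\le\rho_n+0.2.$$
As $0.7^2<1/2$, we obtain $\tau\le102\lceil t_{\rm mix}/\delta\rceil$ and $t_{\rm mix}\le102\delta\tau$.

Finally, $\|\overline Qg\|\le1$ for $g\in\mathcal C$, so $\|\overline T_t\mathbb I_x\|_v\ge1-2t$. Hence $t_{\rm mix}\ge1/4\ge\delta/2$, and therefore $\lceil t_{\rm mix}/\delta\rceil\le2t_{\rm mix}/\delta$. ∎

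**Proof of Theorem 3.** If the lower limit is positive, apply Theorem 8 with a sufficiently large fixed $j$. Otherwise, $\sqrt N/\alpha(N)\to\infty$ along a subsequence. On that subsequence, the second bound of Theorem 5 exceeds every polynomial in $N$, while $\tau=1$. ∎

## Appendix B. Proofs for Section 4

**Proof of Proposition 4.** We take the larger of two classical families.

The first is due to Kautz and Singleton (1964). Choose a prime $p$ with $\sqrt N/2<p\le\sqrt N$ and embed $\mathbb F_p^2$ in $\mathcal X$. The graphs of the polynomials of degree at most $\lfloor p/r\rfloor$ have $p$ points each and satisfy (2). Their number is $p^{\lfloor p/r\rfloor+1}$, which is at least $r$ and at least $(\sqrt N/2)^{\sqrt N/(2r)}$.

The second is the greedy code of Gilbert (1952). Take $k:=\lfloor N/(4r)\rfloor\ge N/(8r)$ disjoint blocks of $4r$ states, and consider the sets that consist of one state from each block. The size $Z$ of the intersection of a uniformly random such set with a fixed one is binomial with parameters $k$ and $1/(4r)$. Hence
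$$\Pr(Z>k/r)\le2^{-k/r}\,\mathrm E\,2^Z\le2^{-k/r}e^{k/(4r)}\le2^{-k/(2r)}.$$
Greedy selection therefore gives at least $2^{N/(16r^2)}$ sets that satisfy (2).

Each of $\overline Q_0$ and $\overline Q_S$ has the form $\overline U-I$ for an upper transition operator $\overline U$. Its conjugate is thus a lower transition rate operator of norm at most two, and $\Phi=(I+\overline U)/2$.

For $\overline Q_0$, the function $\overline Uf$ is constant, so $\rho_m=2^{-m}$. For $\overline Q_S$ and $f\in\mathcal C$, we have $\overline E(f)\ge a_S(f)/r$. This gives $\|\overline Uf\|_v\le1-1/r$ and $\rho_1<1$. All the operators are therefore ergodic.

By (2), $\theta:=\overline E(\mathbb I_S)/2\le1/r$. For $\overline Q_S$ we have $\Phi\mathbb I_S=\theta+(1-\theta)\mathbb I_S$, so $\|\Phi^m\mathbb I_S\|_v=(1-\theta)^m$. This proves the first item.

For any $f$, the number $\overline E(f)$ is at least the $r$-th largest of the values $a_S(f)$. Hence $\overline Q_Sf\ne\overline Q_0f$ for fewer than $r$ sets $S$. Suppose that the algorithm has cost $q$ on $\underline Q_0$, and fix its random choices. Its run on $\underline Q_S$ then coincides with its run on $\underline Q_0$ for all but at most $qr$ sets $S$. Averaging over the random choices and over $S$ gives $2/3-qr/|\mathcal F|\le1/3$, which proves the second item. ∎

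**Proof of Theorem 5.** Let $r:=\lfloor2\alpha\rfloor+1$, so that $2\alpha<r\le3\alpha\le\sqrt N/4$. The operator $\underline Q_0$ has $\tau=1$. Every $\underline Q_S$ has $\rho_m\ge1-m/r$, and hence $\tau\ge r/2>\alpha$. Apply Proposition 4 to the algorithm that accepts when $\hat\tau\le\alpha$. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 6.** Let $\xi:=1/(400N)$. Comparing $f$ with the zero function gives $[\Phi^kf](x)\le0.01+\xi\le0.02$.

Suppose that $S':=S\setminus L$ is non-empty. Then $f+\frac12\mathbb I_{S'}\in\mathcal C$, so subadditivity gives
$$-\xi\le F_{k,x}(f+\tfrac12\mathbb I_{S'})-F_{k,x}(f)\le\tfrac12[\Phi^k\mathbb I_S](x)-\frac{|S'|}{200N}.$$
Since $\xi\le|S'|/(400N)$, the claim follows. ∎

If $m\ge7\tau$, then $\rho_m\le2^{-7}$ and $\rho_{Jm}\le2^{-7J}$, so all the tests of either algorithm succeed. Both algorithms therefore stop with $m<14\tau$. This gives the stated costs, as there are at most $(eN/j)^j$ sets of size at most $j$. It also gives the stated upper bounds on $\hat\tau$; for Algorithm 2, note that $(n+1)J\le31\sqrt{N/j}$ for large $N$. It remains to prove that $\tau\le\hat\tau$ whenever the tests succeed.

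In both algorithms, let $L_x:=\{f_x>1/2\}$. By Lemma 6 and the test on $f_x$, we have $\Phi^mf_x\le0.03$. Since $\mathbb I_{L_x}\le2f_x$, it follows that
$$\Phi^m\mathbb I_{L_x}\le0.06\qquad\text{and}\qquad|S\setminus L_x|\le200N[\Phi^m\mathbb I_S](x)\quad\text{for all }S.\tag{3}$$
For Algorithm 2 this uses $N\ge400$.

**Proof of Theorem 7.** Let $\kappa:=1/(64\sqrt{RJ})$. As $1\le J\le R$, we have $1/(64R)\le J\kappa\le1/64$. We claim that no $g\in\mathcal C$ satisfies both
$$\|\Phi^mg\|_v>1-\kappa\qquad\text{and}\qquad\|\Phi^{Jm}g\|_v>1-J\kappa.$$

Suppose that $g$ does, and let $S:=\{g\ge1/2\}$, so that $\mathbb I_S\le2g$. There is an $x$ with $[\Phi^mg](x)<\kappa$, and (3) gives $|S\setminus L_x|\le400N\kappa$. Also $\min\Phi^{Jm}g<J\kappa$. The test on indicators therefore gives $\Phi^{Jm}\mathbb I_A\le3J\kappa$ for every $A\subseteq S$ with $|A|\le j$. Splitting $S\setminus L_x$ into such sets, we find
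$$\Phi^{Jm}\mathbb I_S\le0.06+(400R\kappa+1)\,3J\kappa\le0.06+\tfrac{1200}{4096}+\tfrac3{64}<\tfrac12.$$
Since $g\le(1+\mathbb I_S)/2$, we get $0\le\Phi^{Jm}g\le3/4$, a contradiction.

By translation and scaling, the variation of any function is thus multiplied by at most $e^{-\kappa}$ in one block of $m$ steps, or by at most $e^{-J\kappa}$ in $J$ blocks. Apply this repeatedly until at least $1/\kappa$ blocks have been used. This takes fewer than $1/\kappa+J\le65\sqrt{RJ}$ blocks and multiplies the variation by at most $1/e$. Hence $\tau\le65m\sqrt{RJ}$. ∎

For Theorem 8 we need a standard estimate. We use it as in the martingale proof of the Choquet–Deny theorem (Doob et al., 1960): small increments imply near-invariance under shifts.

**Lemma 9.** *Let $(Y_t)$ be a supermartingale with values in $[0,1]$. Over any $p$ deterministic time intervals with disjoint interiors, the expected absolute increment of $Y$ is on average at most $p^{-1/2}$.*

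**Proof.** The process $V:=1-Y$ is a non-negative submartingale, so $\mathrm E(V_t-V_s)^2\le\mathrm EV_t^2-\mathrm EV_s^2$ for $s\le t$. The expected squared increments therefore sum to at most one. Apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 8.** Fix $j$, let $N$ be large, and suppose that the tests succeed. Let $K:=(n+1)W$. We show that $\rho_K\le0.99$, which suffices because $0.99^{70}<1/2$. Assume to the contrary that $\|\Phi^Kf\|_v>0.99$ for some $f\in\mathcal C$. All time intervals below consist of integers.

*Step 1: an exceptional set that does not depend on the initial state.* Fix any state $x_0$. For every $x$, the tests on $f'_{x_0}$ and $f'_x$ give
$$F_{W,x}(f'_{x_0})\le F_{W,x_0}(f'_{x_0})+N^{-2}\le F_{W,x_0}(f'_x)+2N^{-2}\le F_{W,x}(f'_x)+3N^{-2}.$$
So $f'_{x_0}$ is a $4N^{-2}$-minimiser of every $F_{W,x}$. Let $L:=\{f'_{x_0}>1/2\}$. For $N\ge1600$, Lemma 6 yields
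$$\Phi^W\mathbb I_L\le0.04\qquad\text{and}\qquad|S\setminus L|\le200N\min\Phi^W\mathbb I_S\quad\text{for all }S.\tag{4}$$

*Step 2: a precise chain that lingers.* Let $u_t:=\Phi^{K-t}f$ for all integers $t\le K$, and $u_t:=0$ for $t>K$. Then $\Phi u_{t+1}\le u_t$ for all $t$, with equality if $t<K$. The numbers $b_t:=\min u_t$ are non-increasing in $t$, and $b_0<0.01$.

By the envelope theorem (Walley, 1991, Section 3.3.3), for every $t\ge0$ there is a transition matrix $P_t$ such that $P_tg\le\Phi g$ for all $g$, with equality for $g=u_{t+1}$. Taking $g=-\mathbb I_z$ gives
$$P_t(z,z)\ge1+\delta[\underline Q\mathbb I_z](z)\ge\tfrac12.\tag{5}$$
Let $(X_t)$ be the Markov chain with these matrices, started in a maximiser of $u_0$. Then $\mathrm E\,u_t(X_t)>0.99$ for $0\le t\le K$.

The inequality $P_tg\le\Phi g$ has two further consequences. First, by induction on $\ell$, the conditional probability at time $t$ of visiting $A$ during $[t,t+\ell)$ is at most $h_{A,\ell}(X_t)$. Second, for every finite non-empty $H\subset\mathbb Z$, the process
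$$Y^H_t:=\min_{d\in H}u_{t+d}(X_t)$$
is a minimum of supermartingales, and hence a supermartingale with values in $[0,1]$.

*Step 3: frequent returns prevent change.* Below, $\ell$ ranges over powers of two. Let $\Lambda_\ell(t)$ be the interval of the form $[i\ell,(i+1)\ell)$ that contains $t$, and let
$$\phi_\ell(t,z):=\max\Bigl\{0,\ 2\min_{t'\in\Lambda_\ell(t)}u_{t'}(z)-1\Bigr\}.$$
This number lies in $[0,1]$ and is non-increasing in $\ell$. Let $B:=J^3$ and $\ell_0:=\min\{B,W\}$. If $\ell_0\le\ell<W$, then $\ell$ is a multiple of $B$. For such $\ell$, call the time $t$ *$\ell$-sticky* if $X_{t+s}=X_t$ for at least $2\ell/B$ values $s\in\{1,\dots,\ell\}$. Define
$$Z_t:=(\phi_1-\phi_{\ell_0})(t,X_t)+\sum_{\ell_0\le\ell<W}\mathbb I_{\{t\text{ is }\ell\text{-sticky}\}}\,(\phi_\ell-\phi_{2\ell})(t,X_t).$$
We claim that
$$\frac1{nW}\sum_{t=W}^{K-1}\mathrm EZ_t\le\frac{18B^2}{\sqrt n}.\tag{6}$$

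The first term of $Z_t$ is at most $2\sum_{d=-B}^{B-1}|u_{t+d+1}(X_t)-u_{t+d}(X_t)|$. By (5), its expectation is at most
$$4\sum_{d=-B}^{B-1}\mathrm E\bigl|Y^{\{d\}}_{t+1}-Y^{\{d\}}_t\bigr|.$$
By Lemma 9, it contributes at most $8B/\sqrt{nW}$ to the left side of (6).

Now suppose that $t$ is $\ell$-sticky. Then $X_{t+s}=X_t$ for at least $\ell/B$ values $s\in(\ell/B,\ell]$. For each such $s$, the translates $\Lambda_\ell(t)+is$ with $|i|\le B$ cover $\Lambda_{2\ell}(t)$. Let $M_i$ be the minimum of $u_{t'}(X_t)$ over all $t'$ in the $i$-th translate, and let $H(t,s,i):=\Lambda_\ell(t)-t+is$. Because $X_{t+s}=X_t$,
$$Y_t^{H(t,s,i)}=M_i\qquad\text{and}\qquad Y_{t+s}^{H(t,s,i)}=M_{i+1}.$$
The covering gives $(\phi_\ell-\phi_{2\ell})(t,X_t)\le2\sum_{i=-B}^{B-1}|M_{i+1}-M_i|$. Averaging over these values of $s$, we see that the $\ell$-th summand of $Z_t$ is always at most
$$\frac{2B}{\ell}\sum_{s=1}^{\ell}\sum_{i=-B}^{B-1}\bigl|Y_{t+s}^{H(t,s,i)}-Y_t^{H(t,s,i)}\bigr|.$$

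Fix $s$, $i$ and the residue of $t$ modulo $\ell$. Then $H(t,s,i)$ is fixed, and the $nW/\ell$ intervals from $t$ to $t+s$ have disjoint interiors. By Lemma 9, the $\ell$-th summand contributes at most $4B^2\sqrt{\ell/(nW)}$. The sum of these bounds over $\ell\le W/2$ is at most $10B^2/\sqrt n$, which proves (6).

*Step 4: choosing a window.* Divide $[W,K)$ into $n$ windows $D=[t_0,t_0+W)$, and put $\Delta_D:=b_{t_0-W}-b_{t_0+W}$. These non-negative numbers sum to at most $2b_0<0.02$. By Markov's inequality, at most 40% of the windows violate the first of the following bounds, and by (6), at most 45% violate the second:
$$\Delta_D\le\frac{0.05}n,\qquad\frac1W\sum_{t\in D}\mathrm EZ_t\le\frac{40B^2}{\sqrt n}.\tag{7}$$
Fix a window $D$ that satisfies both.

Let $G_t:=\{u_t\ge1/2\}$ and $v_t:=3(u_t-b_{t_0+W})$. For $t\in D$ we have $\mathbb I_{G_t}\le v_t$, $\Phi v_{t+1}=v_t$ and $\min\Phi^Wv_t\le3\Delta_D$. Thus (4) gives
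$$|G_t\setminus L|\le30N/n\qquad\text{for all }t\in D.\tag{8}$$

Next, let $\Lambda=[t,t+\ell)\subseteq D$, and let $A\subseteq\bigcap_{t'\in\Lambda}G_{t'}$ with $|A|\le j$. Backward induction along $\Lambda$ gives $h_{A,\ell}\le v_t$. Hence
$$\min\Phi^mh_{A,\ell}\le\min\Phi^Wh_{A,\ell}\le0.15/n.$$
The tests on $h_{A,\ell}$ turn these bounds on minima into bounds on maxima. Since $t\ge W$, we obtain
$$\Phi^mh_{A,\ell}\le\tfrac12\qquad\text{and}\qquad\Pr(X\text{ visits }A\text{ during }\Lambda)\le\max\Phi^Wh_{A,\ell}\le\tfrac1n.\tag{9}$$

*Step 5: times that are not sticky contribute little.* Let
$$Z'_t:=\sum_{\ell_0\le\ell<W}\mathbb I_{\{t\text{ is not }\ell\text{-sticky},\ X_t\notin L\}}\,(\phi_\ell-\phi_{2\ell})(t,X_t).$$
Fix $\ell$, a state $z$, and an interval $\Lambda\subseteq D$ of the form $[i\ell,(i+1)\ell)$. At most $2\ell/B$ visits to $z$ during $\Lambda$ occur at times that are not $\ell$-sticky, since otherwise the first of them would be $\ell$-sticky.

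The weight $(\phi_\ell-\phi_{2\ell})(t,z)$ is constant for $t\in\Lambda$. If it is positive, then (9) applies to $A=\{z\}$. The expected number of these visits is then at most $2\ell/(Bn)$, which is $2/(Bn)$ per element of $\Lambda$. We sum over $\Lambda$, $z\notin L$ and $\ell$. The weights telescope to at most $\phi_1(t,z)\le\mathbb I_{G_t}(z)$. Using (8) and $nJ\ge30\sqrt{N/j}$, we find
$$\frac1W\sum_{t\in D}\mathrm EZ'_t\le\frac2{Bn}\cdot\frac1W\sum_{t\in D}|G_t\setminus L|\le\frac{60N}{J^3n^2}\le\frac j{15J}.\tag{10}$$

*Step 6: the chain cannot linger in a fixed set.* Let $S:=\bigcap_{t\in D}G_t$. One of the $J$ times $t\in\{t_0,t_0+m,\dots,t_0+W-m\}$ has $b_{t-m}-b_t\le\Delta_D/J$. For this $t$, let $x$ minimise $u_{t-m}$. Since $\mathbb I_S\le3(u_t-b_t)$, we have $[\Phi^m\mathbb I_S](x)\le3\Delta_D/J$. By (3) and (7),
$$|S\setminus L_x|\le30N/(nJ).$$

Let $A\subseteq S$ with $|A|\le j$, and consider the times of $D$ in one residue class modulo $m$. By (9) with $\Lambda=D$, a visit to $A$ at one of these times has probability at most $1/n$. After any such visit, another one has conditional probability at most $\max\Phi^mh_{A,W}\le1/2$. The expected number of visits is therefore at most $2/n$ for each of the $m$ classes. Hence the expected fraction of $D$ that is spent in $A$ is at most $2/(nJ)$.

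Splitting $S\setminus L_x$ into such sets $A$, and using (3) for $L_x$, we conclude that
$$\frac1W\sum_{t\in D}\Pr(X_t\in S)\le0.06+\Bigl(\frac{30N}{jnJ}+1\Bigr)\frac2{nJ}\le0.06+\frac2{15}<0.2.\tag{11}$$

*Step 7: the contradiction.* For $t\in D$ we have $\phi_W(t,\cdot)\le\mathbb I_S$. Telescoping over the scales gives
$$2u_t(X_t)-1\le\phi_1(t,X_t)\le\mathbb I_S(X_t)+\mathbb I_L(X_t)+Z_t+Z'_t.$$
Take expectations and average over $t\in D$. By (4), (7), (10) and (11),
$$0.98\le0.2+0.04+\frac{40J^6}{\sqrt n}+\frac j{15J}.$$
For fixed $j$, we have $J=\Theta(\log N)$ and $n=\Theta(\sqrt N/\log N)$, so the last two terms tend to zero. The inequality therefore fails for all $N\ge N_0$, where $N_0$ depends only on $j$. ∎
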